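# The subdifferential Newton method for interval linear systems: an exponential worst case, and convergence under random damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential Newton method computes formal solutions of interval linear systems, and in practice it finishes in a few steps. We prove that the undamped method can need exponentially many steps even for the classical system $x=\mathbf Cx+\mathbf d$ with proper data and $\rho(|\mathbf C|)<1$, where it always terminates. From the standard starting vector, in exact arithmetic, it takes $2^{N+3}+1$ steps on an explicit system of order $12N+9$ with data of polynomial length. Deciding whether it stops within a given number of steps is PSPACE-complete. Both results carry over to systems $\mathbf Ax=\mathbf b$ with a proper H-matrix. We also prove that, with independent uniformly distributed damping factors, the method finds the exact solution with probability one whenever the system is uniquely solvable for every right-hand side. No constant damping factor has this property for all starting vectors.

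## 1. Introduction

This paper deals with square interval systems of the forms

$$\mathbf Ax=\mathbf b \tag{1}$$

and

$$x=\mathbf Cx+\mathbf d, \tag{2}$$

whose coefficients belong to Kaucher arithmetic $\mathbb{KR}$ [1].

**Definition 1.** A *formal solution* of such a system is a vector from $\mathbb{KR}^n$ at which its two sides, evaluated in $\mathbb{KR}$, are equal.

Formal solutions of (1) are used for inner estimation of solution sets [2]. When the data are proper and $\rho(|\mathbf C|)<1$, the formal solution of (2) is the classical enclosure of the solutions of all point systems $x=Cx+d$ with $C\in\mathbf C$, $d\in\mathbf d$ [3, 4]. In general, computing formal solutions is NP-hard [5].

The main practical tool is Shary's subdifferential Newton method [2, 3, 6]. Shary reports in [6] that it stops after a small number of steps, particularly with a damping factor at or near one, and that it copes with arbitrary mixtures of proper and improper entries. He also notes that a general justification is missing. His convergence theorem needs a sufficiently narrow matrix, each row of which is entirely proper or entirely improper. This leaves two questions.

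*Is the method fast whenever it is guaranteed to terminate?* We show that it is not. On the classical systems (2), the undamped method can take more than $2^{n/12}$ steps (Theorem 1), and predicting its running time is PSPACE-complete (Theorem 2). The difficulty belongs to the method. The solution itself is the least $\mathbf x$ with $\mathbf C\mathbf x+\mathbf d\subseteq\mathbf x$, so linear programming finds it in polynomial time. For recent polynomial algorithms covering general max-norm contractions, see [7].

*Can the method be justified without narrowness or convexity?* With constant damping it cannot (Theorem 3). With random damping it converges as soon as the system is uniquely solvable for every right-hand side (Theorem 4).

The closest earlier lower bounds concern policy iteration, which is a form of Newton's method [8]. Friedmann [9] proved an exponential bound for games. Fearnley [10] and Hollanders, Delvenne and Jungers [11] did so for Markov decision processes. Fearnley and Savani [12] obtained PSPACE-completeness results for games.

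These examples do not transfer directly to (2). An interval product chooses between the endpoints of *one* unknown. To compare two unknowns, one must first pack them into a single interval, and the matrix $|\mathbf C|$ then counts both. This encoding doubles the discount factor, whereas policy iteration is polynomial for discount factors bounded away from one [13]. For the related absolute value equations, linear step bounds are known under norm or M-matrix conditions [14, 15].

From [9, 10] we take the idea of postponing a large improvement by a stream of small ones. Our construction rests on the observation that a single scalar interval equation does this by itself.

The curve used in the proof of Theorem 4 is the classical one of Katzenelson [16]. Algorithms that trace it explicitly [16, 17] have to locate cell boundaries and treat corners. Theorem 4 shows that the plain iteration, which does neither, also converges. It gives no polynomial bound on the number of steps.

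Interval data are set in bold, and the endpoints of $\mathbf x$ are written $\underline{\mathbf x}$ and $\overline{\mathbf x}$.

## 2. Kaucher interval arithmetic

An element of $\mathbb{KR}$ is a pair $\mathbf x=[\underline{\mathbf x},\overline{\mathbf x}]$. It is *proper* if $\underline{\mathbf x}\le\overline{\mathbf x}$. Addition acts endpoint by endpoint. We put

$$\operatorname{mid}\mathbf x=\tfrac12(\overline{\mathbf x}+\underline{\mathbf x}),\qquad \operatorname{rad}\mathbf x=\tfrac12(\overline{\mathbf x}-\underline{\mathbf x}),\qquad |\mathbf x|=\max\{|\underline{\mathbf x}|,|\overline{\mathbf x}|\}.$$

Write $\mathbf x=[-u,v]$. For a proper multiplier, the multiplication table [1, 6] reduces to

$$[c_1,c_2]\,\mathbf x=\bigl[-\max\{c_1u,c_2u\},\ \max\{c_1v,c_2v\}\bigr],\qquad 0\le c_1\le c_2, \tag{3}$$

$$[-\gamma,\lambda]\,\mathbf x=\bigl[-\max\{\lambda u,\gamma v,0\},\ \max\{\gamma u,\lambda v,0\}\bigr],\qquad \gamma,\lambda>0, \tag{4}$$

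together with $(-\mathbf c)\mathbf x=-(\mathbf c\mathbf x)$. For an improper multiplier the maxima become minima. Thus $\mathbf x\mapsto\mathbf c\mathbf x$ is continuous, positively homogeneous and piecewise linear in $(u,v)$. Each of its linear pieces $L$ satisfies $|L\mathbf x|\le|\mathbf c|\,|\mathbf x|$ for all $\mathbf x$.

A multiplier $\mathbf c=[-\gamma,\lambda]$ with $\gamma\ne\lambda$ divides the quadrant $u,v>0$ into three open *sectors*. For $s=\pm1$, sector $s$ is given by

$$s\cdot\operatorname{rad}\mathbf c\cdot\operatorname{mid}\mathbf x>|\operatorname{mid}\mathbf c|\cdot\operatorname{rad}\mathbf x. \tag{5}$$

Put $\operatorname{end}_{+1}\mathbf x=\overline{\mathbf x}$ and $\operatorname{end}_{-1}\mathbf x=\underline{\mathbf x}$. In sector $s$, formula (4) gives

$$\mathbf c\mathbf x=(\operatorname{end}_s\mathbf x)\,\mathbf c,\qquad \operatorname{mid}(\mathbf c\mathbf x)=\operatorname{mid}\mathbf c\cdot\operatorname{end}_s\mathbf x. \tag{6}$$

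Sector $0$ lies between the other two. There $\mathbf x$ is multiplied by the endpoint of $\mathbf c$ with the larger modulus.

## 3. The subdifferential Newton method

The standard immersion $\operatorname{sti}\mathbf x=(-\underline{\mathbf x},\overline{\mathbf x})$ identifies $\mathbb{KR}^n$ with $\mathbb R^{2n}$. It turns (1) and (2) into equations

$$F(x)=b$$

with a continuous, positively homogeneous map $F$. Finitely many hyperplanes through the origin cut $\mathbb R^{2n}$ into closed full-dimensional *cells*, and on each cell $Q$ we have $F(x)=D_Qx$. We call $\nu_Q=D_Q^{-1}b$ the *Newton point* of $Q$.

> **The subdifferential Newton method.** The standard starting vector $x^{(0)}$ solves the *midpoint system*, in which every matrix entry is replaced by its midpoint. Given $x^{(t)}$, choose a cell $Q\ni x^{(t)}$ and a damping factor $\tau_t\in(0,1]$, and put
> $$x^{(t+1)}=x^{(t)}-\tau_tD_Q^{-1}\bigl(F(x^{(t)})-b\bigr)=(1-\tau_t)\,x^{(t)}+\tau_t\,\nu_Q .$$

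In the order convex case, [6] permits any subgradient in place of $D_Q$. This makes no difference to our lower bounds and cycles, because $F$ will be differentiable at every iterate.

The method is *undamped* if $\tau_t\equiv1$. An undamped step replaces each interval product by its current linear piece and solves the resulting linear system. The *number of steps* is the least $t$ with $F(x^{(t)})=b$.

**Definition 2.** System (2) is *classical* if $\mathbf C$ and $\mathbf d$ are proper and $\rho(|\mathbf C|)<1$.

By the contraction principle, a classical system has exactly one formal solution. The next statement is the usual monotonicity argument for policy iteration [8].

**Proposition 1.** *The undamped method terminates on every classical system.*

*Proof.* By (3) and (4), $F(x)=x-\max_QP_Qx$ componentwise, where $P_Q=I-D_Q\ge0$ and $\rho(P_Q)\le\rho(|\mathbf C|)<1$. Hence $D_Q^{-1}\ge0$, and $F(x^{(t)})\le b$ for $t\ge1$. So $x^{(t+1)}\ge x^{(t)}$ for $t\ge1$, with equality only at the solution. There are finitely many Newton points. ∎

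If no entry of $\mathbf C$ has zero in its interior, the cells can be taken to be orthants, and monotonicity limits the number of steps to $O(n)$. A long run therefore requires multipliers of type (4).

## 4. The undamped method in the worst case

### 4.1. A scalar equation that acts as a latch

Consider the equation

$$w=[-\gamma,\lambda]\,w+\theta\,\mathbf f,\qquad \lambda=1-\theta,\quad \gamma=1-\theta+\theta\eta. \tag{7}$$

For a nearly balanced $\mathbf f$, its solution lies in the thin sector $0$. If the midpoint of $\mathbf f$ changes sign at every step, however, the iterates can keep jumping over this sector.

**Proposition 2.** *Let $0<\theta\le10^{-3}\eta$ and $\eta\le10^{-3}$. Let $\mathbf f=[-a,b]$ with $a,b\in[0.97,1.03]$, and put $\Delta=b-a$. Let $w=[-u,v]$ solve (7) with the product replaced by its linear piece from sector $\sigma$. Then $u,v\in[0.9,1.1]$, and the following holds.*

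*(a) Suppose $\theta\le|\Delta|\le3\theta$. Then $w$ lies in sector $\operatorname{sgn}\Delta$ if $\sigma=-\operatorname{sgn}\Delta$, and in sector $0$ otherwise. Moreover, $v-b\ge\frac34\eta$ if $\sigma=0$, and $v-b\le\frac14\eta$ if $\sigma\neq0$.*

*(b) Suppose $\Delta\ge10\eta$. Then $w$ lies in sector $+1$, and $v-b\le0$.*

*Proof.* Put $T_+=(\lambda v-\gamma u)/\theta$ and $T_-=(\lambda u-\gamma v)/\theta$. Sector $\pm1$ is given by $T_\pm>0$, and sector $0$ by $T_+,T_-<0$. The pieces from sectors $+1,-1,0$ send $(u,v)$ to $(\gamma v,\lambda v)$, $(\lambda u,\gamma u)$ and $(\gamma v,\gamma u)$ respectively. Solving the three linear systems gives:

| $\sigma$ | solution | $T_+$ | $T_-$ |
|---|---|---|---|
| $+1$ | $u=\gamma b+\theta a,\ \ v=b$ | $\lambda\Delta-\eta(\lambda b+u)$ | $-\lambda\Delta-\theta\eta b$ |
| $-1$ | $u=a,\ \ v=\gamma a+\theta b$ | $\lambda\Delta-\theta\eta a$ | $-\lambda\Delta-\eta(\lambda a+v)$ |
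| $0$ | $v+u=\dfrac{a+b}{1-\eta},\ \ v-u=\dfrac{\theta\Delta}{1+\gamma}$ | $\dfrac{\lambda\Delta}{1+\gamma}-\eta u$ | $-\dfrac{\lambda\Delta}{1+\gamma}-\eta v$ |

The corresponding values of $v-b$ are

$$0,\qquad -\lambda\Delta+\theta\eta a,\qquad \frac{\eta(a+b)}{2(1-\eta)}-\frac\Delta2\Bigl(1-\frac\theta{1+\gamma}\Bigr).$$

In case (a), $|\Delta|$ dominates the terms of order $\theta\eta$ and is dominated by those of order $\eta$. In case (b), $\Delta$ dominates both. All assertions follow. ∎

### 4.2. Networks of gates and latches

**Definition 3.** A *network* consists of elements $1,\dots,K$. At time $t$, element $j$ has a value $s_j^t$, equal to $+1$ (*on*) or $-1$ (*off*). There are two kinds of elements.

- A *gate* $j$ takes at time $t+1$ the AND or the OR of the time-$t$ values, possibly negated, of some distinct elements $h<j$.
- A *latch* $j$ has a *reset input* $p<j$, an arbitrary *clock input* $k\ne p$, and a *position* $\sigma_j^t\in\{-1,0,+1\}$.
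  - If $p$ is on at time $t$, then $\sigma_j^{t+1}=+1$.
  - If $p$ is off, then $\sigma_j^{t+1}=s_k^t$ when $\sigma_j^t=-s_k^t$, and $\sigma_j^{t+1}=0$ otherwise.
  - The latch is on at time $t+1$ exactly when $\sigma_j^t=0$ and $p$ is off at time $t$.

The *state* of the network is the list of all values and positions.

Thus a latch stays off while its clock alternates in step with it. It *trips* into position $0$ when the clock misses a beat, and it stays there until it is reset.

**Proposition 3.** *Take a network with $K$ elements, $N$ of them latches, and an initial state in which all positions are $+1$. One can construct in polynomial time a classical system of order $K+5N+1$, with rational endpoints of $O(K\log K)$ bits, with the following property. For all $t\ge0$, the undamped iterate $x^{(t)}$ from the standard starting vector represents the state at time $t$, in the sense defined in Step 2 below. The map $F$ is differentiable at every iterate.*

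*Proof.* **Step 1: the system.** Put

$$\varepsilon=10^{-3}K^{-2},\qquad \alpha_j=\varepsilon^{4j},\qquad \theta=\varepsilon^{4K+2},\qquad \mathbf e(\kappa)=[\kappa-\varepsilon,\kappa+\varepsilon].$$

One unknown has the equation $o=[1,3]$. It serves to set the initial state, through the expression

$$E(s)=s\,[-2\varepsilon,0]\,o+3s\varepsilon+[-1,1],\qquad s=\pm1.$$

The value of $E(s)$ is $[-1-3\varepsilon,1+3\varepsilon]$, with midpoint $0$. In the midpoint system its value is $s[0,2\varepsilon]+[-1,1]$, with midpoint $s\varepsilon$.

Each element $j$ gets an unknown $y_j$. The rule of a gate with $m$ inputs can be written as

$$s_j^{t+1}=\operatorname{sgn}\Bigl(\omega_{j0}+\sum_h\omega_{jh}s_h^t\Bigr),$$

where $\omega_{jh}=\pm1$, and $\omega_{j0}$ is $m-1$ for OR and $1-m$ for AND. The number in parentheses is always odd. The equation of the gate is

$$y_j=\sum_h\mathbf e(\omega_{jh}\alpha_j)\,y_h+\omega_{j0}\alpha_j+E(s_j^0). \tag{8}$$

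A latch $j$ with inputs $p$ and $k$ gets five further unknowns $f,w,z_1,z_2,z_3$. Put $\eta=2\alpha_j/\varepsilon$ and $\beta=\alpha_j/\varepsilon^2$, and take $\gamma,\lambda$ as in (7). Its equations are

$$\begin{aligned}
f&=\mathbf e(\theta)\,y_k+\mathbf e(\beta)\,y_p+[0,2\beta]\,z_3-3\beta+E(1),\\
w&=[-\gamma,\lambda]\,w+\theta f,\\
z_1&=w+3,\qquad z_2=f+3,\qquad z_3=(-1)\,y_p+3,\\
y_j&=[0,2\varepsilon]\,z_1+[-2\varepsilon,0]\,z_2-\alpha_j+E(s_j^0).
\end{aligned} \tag{9}$$

All data are proper. Let $\pi$ be the vector with entry $2$ at each $w$, entry $3$ at each $z_i$, and entry $1$ elsewhere. The entries of $|\mathbf C|\pi$ are $2\gamma+\theta<2$ in the rows of $w$, at most $2$ in the rows of $z_i$, and at most $14K\varepsilon<1$ in the other rows. Hence $|\mathbf C|\pi<\pi$, and the system is classical.

**Step 2: representation of states.** A vector *represents* the state $(s,\sigma)$ if:

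1. $o=[1,3]$, and every $z_i$ has positive endpoints;
2. $\alpha_j/2\le s_j\operatorname{mid}y_j<\operatorname{rad}y_j\le2$ for every element $j$;
3. the unknown $w$ of each latch $j$ lies in sector $\sigma_j$ of its multiplier.

Every multiplier $\mathbf e(\kappa)$ applied to $y_h$ has $|\kappa|\le\varepsilon^2\alpha_h$. This is where the inequalities $h<j$ and $p<j$ are used. By (5) and condition 2, $y_h$ lies in sector $s_h$ of all these multipliers. So $F$ is linear near a representing vector, and its matrix there depends only on the state.

**Step 3: a bound valid for every iterate.** Consider the solution of the midpoint system, or of the linear system belonging to any state. Let $\mu$ be the largest modulus of the unknowns $y_j$ and $f$. Then $|w|\le|f|/(1-\eta)\le2\mu$, and hence $|z_1|\le2\mu+3$ and $|z_2|,|z_3|\le\mu+3$.

By (8) and (9), the endpoints of each $y_j$ and $f$ differ from those of $[-1,1]$ by at most $K\varepsilon(6\mu+16)$. This forces $\mu\le2$. Therefore

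$$|\operatorname{end}_sy_j-s|\le\delta,\qquad |\operatorname{end}_sf-s|\le\delta,\qquad\text{where }\ \delta=30K\varepsilon=0.03/K. \tag{10}$$

In particular, $|w|\le1.1$. So condition 1 holds, as do the last two inequalities of condition 2.

**Step 4: the starting vector.** In the midpoint system, a gate has $|\operatorname{mid}y_j-s_j^0\varepsilon|\le2K\varepsilon^4$. A latch has

$$\operatorname{mid}f=\varepsilon+\theta\operatorname{mid}y_k,\qquad \operatorname{mid}w=\frac{\theta\operatorname{mid}f}{1+\theta\eta/2},\qquad \operatorname{rad}w=\frac{\theta\operatorname{rad}f}{1-\theta\eta/2},$$

$$\operatorname{mid}y_j=s_j^0\varepsilon+\varepsilon(\operatorname{mid}w-\operatorname{mid}f)-\alpha_j.$$

The ratio $\operatorname{mid}w/\operatorname{rad}w$ lies in $[\varepsilon/2,2\varepsilon]$, so $w$ is in sector $+1$ by (5). For all elements, $s_j^0\operatorname{mid}y_j\ge\varepsilon/2$. Thus $x^{(0)}$ represents the initial state.

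**Step 5: one Newton step.** Suppose $x^{(t)}$ represents the state at time $t$. From here on, the unknowns denote components of $x^{(t+1)}$.

For a gate, (6) gives

$$\operatorname{mid}y_j=\alpha_j\Bigl(\omega_{j0}+\sum_h\omega_{jh}\operatorname{end}_{s_h^t}y_h\Bigr).$$

By (10), the expression in parentheses is within $0.03$ of the odd integer whose sign is $s_j^{t+1}$. This proves condition 2 for gates.

For a latch, the linear piece of $[0,2\beta]z_3$ has midpoint $\beta\overline z_3=\beta(3-\underline y_p)$. Hence

$$\Delta=2\operatorname{mid}f=2\theta\operatorname{end}_{s_k^t}y_k+2\beta\bigl(\operatorname{end}_{s_p^t}y_p-\underline y_p\bigr). \tag{11}$$

If the reset input is off, the second term vanishes exactly, and $\theta\le s_k^t\Delta\le3\theta$. If it is on, then $\Delta\ge3\beta\ge10\eta$. In both cases Proposition 2 places $w$ in sector $\sigma_j^{t+1}$, which is condition 3. Finally,

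$$\operatorname{mid}y_j=\varepsilon\bigl(\overline w-\overline f-\eta/2\bigr).$$

By Proposition 2, this is at least $\alpha_j/2$ if $\sigma_j^t=0$ and the reset input is off. Otherwise it is at most $-\alpha_j/2$. This proves condition 2 for latches. ∎

### 4.3. Counters

**Definition 4.** A *selector* is an acyclic circuit of AND and OR gates, with unbounded fan-in and possibly negated inputs, that has $N$ inputs and $N$ output gates $g_1,\dots,g_N$. For each word $\zeta\in\{0,1\}^N$ other than $1\dots1$, exactly one output $g_i$ must be on, and $\zeta_i=0$ for this $i$. A *move* replaces $\zeta$ by

$$\zeta'=(\zeta_1,\dots,\zeta_{i-1},1,0,\dots,0).$$

Moves increase the word lexicographically. They therefore lead from $0\dots0$ to $1\dots1$.

**Proposition 4.** *Suppose a selector has $S$ gates and depth $H\ge1$, and needs $M$ moves to pass from $0\dots0$ to $1\dots1$. Let $R\ge H+7$ be even. Proposition 3 yields a classical system of order $11N+S+R+1$ on which the undamped method, from the standard starting vector, takes exactly $R(M+1)+1$ steps.*

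*Proof.* We write $1$ and $0$ for on and off, and list the elements of a network in an admissible order. First, for $i=1,\dots,N$ in turn, take:

- the gate $p_i=\bigvee_{j<i}r_j$;
- the latch $q_i$, with reset input $p_i$ and clock input $k_i$;
- the gate $q_i'$, which copies $q_i$;
- the gate $r_i=q_i\wedge\neg q_i'$, which detects that $q_i$ has just come on.

Next come the gates of the selector, with inputs $q_1,\dots,q_N$. They are followed by a delay line

$$h_{-1}=\bigvee_ir_i,\qquad h_l=h_{l-1}\quad(0\le l\le R-2),$$

and by the gates

$$a_i=h_{R-7}\wedge\neg g_i,\qquad k_i=a_i\vee\bigvee\{h_l:\ l\text{ even},\ l\ne R-6\}.$$

In total, $K=6N+S+R$.

Call a state *ready for* $\zeta$ if:

- $q=\zeta$ and $q'\ge q$;
- latch $q_j$ has position $0$ when $\zeta_j=1$, and position $+1$ otherwise;
- $h_0$ is on, while the other $h_l$ and all $p_j,r_j,a_j,k_j$ are off.

The gates of the selector may have any values. We start the network in a state ready for $0\dots0$.

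Suppose that at some moment, counted as time $0$, the state is ready for $\zeta\ne1\dots1$. Let $i$ be the selected index. The gate $h_l$ is on at time $l$, and the outputs of the selector are correct at time $R-7\ge H$. So during times $0,\dots,R$ every clock is on at odd times and off at even times, with one exception: $k_i$ is off at time $R-5$.

All untripped latches other than $q_i$ therefore keep alternating between the positions $+1$ and $-1$. The missing beat has the following consequences.

| time | event |
|---|---|
| $R-4$ | latch $q_i$ reaches position $0$ |
| $R-3$ | $q_i$ comes on |
| $R-2$ | $r_i$ is on, for one step |
| $R-1$ | $h_{-1}$ and all $p_j$ with $j>i$ are on, for one step |
| $R$ | $h_0$ is on, and all $q_j$ with $j>i$ are off and in position $+1$ |

At time $R$ the state is ready for $\zeta'$.

After $M$ such rounds the state is ready for $1\dots1$. In the next round no latch changes, and the pulse leaves the delay line. Put $T=R(M+1)$. The clocks are on for the last time at time $T-1$, and the state is constant from time $T$ onward.

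It follows that $x^{(T+2)}=x^{(T+1)}$, so $x^{(T+1)}$ is the solution. By (11), $\operatorname{mid}f$ is positive in $x^{(T)}$ and negative in $x^{(T+1)}$. Hence no earlier iterate is the solution. ∎

### 4.4. The number of steps

**Theorem 1.** *For every $N\ge1$ there is a classical system of order $n=12N+9$, with rational endpoints of $O(n\log n)$ bits, on which the undamped method takes exactly $2^{N+3}+1$ steps from the standard starting vector. The subgradient is unique at every iterate.*

*Proof.* Let the selector choose the last zero of the word:

$$g_i=\neg\zeta_i\wedge\zeta_{i+1}\wedge\dots\wedge\zeta_N.$$

A move adds one to a binary number, so $M=2^N-1$. Apply Proposition 4 with $S=N$, $H=1$ and $R=8$. ∎

The theorem refers to exact arithmetic. In these systems $\rho(|\mathbf C|)$ is exponentially close to one, which the upper bounds of [13] show to be unavoidable.

**Theorem 2.** *Fix any polynomial-time rule for choosing a cell. The following problem is PSPACE-complete: given a rational classical system and an integer $t$ in binary, decide whether the undamped method, from the standard starting vector, stops within $t$ steps.*

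*Proof.* Every iterate solves a linear system formed from the data, so it has polynomial length. The method can therefore be run in polynomial space.

For hardness, take a quantified Boolean formula $\mathsf Q_1\xi_1\dots\mathsf Q_m\xi_m\,\varphi(\xi)$ with $m\ge2$. Deciding its truth is PSPACE-complete [18]. We use words of length $N=3m+2$,

$$(\mathsf F_0,\mathsf T_0,\ \xi_1,\mathsf F_1,\mathsf T_1,\ \dots,\ \xi_m,\mathsf F_m,\mathsf T_m).$$

The flag $\mathsf T_l$ or $\mathsf F_l$ records that the subformula with $\xi_1,\dots,\xi_l$ fixed is true or false. While $\mathsf F_0=\mathsf T_0=0$, the selector performs a depth-first evaluation:

- If no flag is set, it selects $\mathsf T_m$ or $\mathsf F_m$ according to $\varphi(\xi)$.
- If a flag of level $l$ is set, $\xi_l=0$, and the recorded value does not decide the quantifier $\mathsf Q_l$, it selects $\xi_l$.
- Otherwise it selects the flag of level $l-1$ with the same truth value.

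Each move erases all later bits, so at most one flag is set during this phase. Each node of the evaluation tree is flagged at most once, and each inner node causes at most one further move. After fewer than $3\cdot2^m$ moves, the correct flag of level $0$ is set.

When $\mathsf F_0=1$, the selector chooses the first zero. When $\mathsf F_0=0$ and $\mathsf T_0=1$, it chooses the last zero. On all remaining words, which never occur, it chooses the first zero. These rules define a circuit of polynomial size.

If the formula is false, then $M<3\cdot2^m+N<8^m$. If it is true, the word runs through the binary numbers from $010\dots0$ to $100\dots0$, so $M\ge8^m$. By Proposition 4, the method stops within $R\cdot8^m+1$ steps exactly when the formula is false. Since PSPACE is closed under complement, the theorem follows. ∎

**Corollary.** *Theorem 1, with the order doubled, and Theorem 2 also hold for systems (1) with proper data, unit diagonal and $\rho(|\mathbf A-I|)<1$.*

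*Proof.* Given a classical system, put

$$\mathbf A=\begin{pmatrix}I&I\\ \mathbf C&I\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}\mathbf d\\0\end{pmatrix}.$$

Then $\rho(|\mathbf A-I|)=\rho(|\mathbf C|)^{1/2}<1$. After immersion, the midpoint system and every Newton system have the form $x+x'=\operatorname{sti}\mathbf d$, $Px+x'=0$. Eliminating $x'$ gives the corresponding system $x=Px+\operatorname{sti}\mathbf d$ for (2). So the numbers of steps agree. Membership in PSPACE follows as before. ∎

These matrices $\mathbf A$ are H-matrices. Every point matrix $A\in\mathbf A$ is *absolutely regular* in the sense of [6], that is, both $A$ and $|A|$ are nonsingular.

## 5. The damped method

From now on, proper and improper entries may be mixed arbitrarily.

**Definition 5.** System (1) or (2) is *well posed* if it has exactly one formal solution for every right-hand side from $\mathbb{KR}^n$.

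Then $F$ is a continuous bijection, hence a homeomorphism, and all matrices $D_Q$ are nonsingular. Write $x^*=F^{-1}(b)$.

### 5.1. Constant damping factors

Cyclic matrices are a known source of cycles for undamped Newton methods [14, 19]. One such matrix defeats all damping factors.

**Theorem 3.** *The system*

$$\begin{pmatrix}[0,3]&1&0\\0&[0,3]&1\\1&0&[0,3]\end{pmatrix}x=\begin{pmatrix}[1,8]\\ [1,8]\\ [1,8]\end{pmatrix}$$

*is well posed, and all its point matrices are absolutely regular. For every constant $\tau\in(0,1]$, there is a nonempty open set of starting vectors from which the method converges to a cycle of length three.*

*Proof.* The point matrices are nonnegative, and their determinants are $1+a_{11}a_{22}a_{33}>0$. By (3), the lower and upper endpoints satisfy separate equations. The difference of two solutions of either set of equations is annihilated by one of the point matrices. So $F$ is injective. Its image is then an open cone containing the origin, which is the whole space.

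The lower endpoints $\xi_i$ satisfy $\min\{0,3\xi_i\}+\xi_{i+1}=1$, with cyclic indices. For the sign pattern $(-,+,+)$ the Newton point is $(1,-2,1)$. Put

$$q=1-\tau,\qquad c=\frac3{1+q+q^2},\qquad \xi=(1-c,\ 1-q^2c,\ 1-qc).$$

Since $0\le q<1$, we have $qc<1<c$, so $\xi$ has this sign pattern. Using $c(1-q^3)=3(1-q)$, we obtain

$$q\,\xi+(1-q)(1,-2,1)=(\xi_3,\xi_1,\xi_2).$$

By cyclic symmetry, $\xi$ lies on a cycle of length three. The upper endpoints may be kept at their exact value $2$. The cycle lies in the interiors of cells, where each step multiplies distances by $q$. Hence it attracts a neighbourhood. ∎

### 5.2. Random damping factors

We first show that no closed set avoiding $x^*$ can hold the iteration for all step lengths.

**Proposition 5.** *Let the system be well posed, and let $Z\subseteq\mathbb R^{2n}$ be nonempty and closed. Suppose that every $x\in Z$ lies in some cell $Q$ for which the segment from $x$ to $\nu_Q$ is contained in $Z$. Then $x^*\in Z$.*

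*Proof.* Consider the curves

$$\psi_t(x)=F^{-1}\bigl((1-t)F(x)+tb\bigr),\qquad 0\le t\le1.$$

Call $x\in Z$ *good* if $\psi_t(x)\in Z$ for all small $t\ge0$. If all points of $Z$ are good, then closedness keeps each curve that starts in $Z$ inside $Z$ up to its endpoint $x^*$.

For $x\in Z$, let $V$ be the intersection of those dividing hyperplanes that contain $x$. If there are none, $V=\mathbb R^{2n}$. We prove that $x$ is good by downward induction on $\dim V$.

Choose an open ball $U$ around $x$ that meets no other dividing hyperplane. Every cell that meets $U$ contains $V\cap U$. The matrices of these cells therefore agree on $V$ and map it onto one subspace $V'$. By induction, all points of $(Z\cap U)\setminus V$ are good. Let $Q$ be a cell provided for $x$ by the hypothesis.

*Case 1: $b\in V'$.* This includes the base of the induction. Here $\nu_Q\in V$, so $\psi_t(x)=x+t(\nu_Q-x)$ for small $t$. Thus $x$ is good.

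*Case 2: $b\notin V'$.* Call a point $x'$ *incoming* if $F(x')\equiv-\lambda b\pmod{V'}$ for some $\lambda>0$. We claim that $Z\setminus V$ contains points arbitrarily close to $x$ that are not incoming.

Suppose not. Since $\nu_Q\notin V$, the point $x_1=x+t(\nu_Q-x)$ belongs to $Z\setminus V$. For small $t>0$ it is incoming, and its coefficient $\lambda$ tends to $0$ with $t$. Let $Q_1$ be a cell provided for $x_1$ by the hypothesis. Applying $D_{Q_1}^{-1}$ gives $x_1\equiv-\lambda\nu_{Q_1}\pmod V$. Hence

$$x_2=x_1+\frac{2\lambda}{1+\lambda}\,(\nu_{Q_1}-x_1)\equiv-x_1\pmod V.$$

For small $t$, the point $x_2$ lies in $Z\setminus V$ and is close to $x$. So it is incoming too, with some coefficient $\lambda'>0$. The point $x_3=D_{Q_1}^{-1}F(x_2)$ is also close to $x$, and

$$x_3\equiv(\lambda'/\lambda)\,x_1\pmod V.$$

Within $U$, the cell $Q_1$ is defined by linear forms that vanish on $V$. Therefore $x_3\in Q_1$, and $F(x_3)=F(x_2)$. But $x_3\not\equiv x_2\pmod V$, which contradicts injectivity. The claim is proved.

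Now take points $x_i\to x$ of $Z\setminus V$ that are not incoming. There is $t_0\in(0,1)$ such that $\psi_t(x_i)\in U$ for $t\le t_0$ and all large $i$. These arcs avoid $V$, because $\psi_t(x_i)\in V$ would give $F(x_i)\equiv-\frac t{1-t}b\pmod{V'}$. By the induction hypothesis and closedness, they lie in $Z$. Passing to the limit gives $\psi_t(x)\in Z$ for $t\le t_0$. ∎

**Theorem 4.** *Let system (1) or (2) be well posed, and let the damping factors be independent and uniform on $(0,1)$. Take any starting vector and any rule for choosing cells that depends only on the past. With probability one, all Newton points from some step $T$ onward equal $x^*$, and $x^{(t)}\to x^*$. There are $L\ge1$ and $p>0$, depending on the system and the starting vector, such that*

$$\Pr\{T>jL\}\le(1-p)^j,\qquad j=0,1,2,\dots$$

*Proof.* Let $O$ be an open ball around $x^*$ that meets only cells containing $x^*$. The Newton point of each such cell is $x^*$. So an iterate that enters $O$ stays there and converges to $x^*$ almost surely. Let $T$ be the time of entry.

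Call an open set *safe* if there are $L$ and $p>0$ such that, from any of its points and under any rule, $O$ is reached within $L$ steps with probability at least $p$. The ball $O$ is safe, and a finite union of safe sets is safe. Let $Z$ be the complement of the union of all safe sets. It is closed and does not contain $x^*$.

Suppose that, for every cell $Q\ni x$, the segment from $x$ to $\nu_Q$ meets a safe set $U_Q$. Then there are a neighbourhood $U$ of $x$ and intervals $I_Q\subset(0,1)$ of positive length such that

$$(1-\tau)x'+\tau\nu_Q\in U_Q\qquad\text{for all }x'\in U,\ \tau\in I_Q.$$

We may take $U$ so small that it meets only cells containing $x$. Then $U$ is safe, so $x\notin Z$.

Consequently $Z$ has the segment property of Proposition 5. Since $x^*\notin Z$, the set $Z$ is empty.

All iterates lie in the convex hull of $x^{(0)}$ and the finitely many Newton points. This compact set is covered by finitely many safe sets, so one pair $L,p$ serves for all its points. Applying this to successive blocks of $L$ steps gives the estimate. ∎

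The exact solution is thus found after finitely many steps, by testing whether $F(\nu_Q)=b$.

## 6. Numerical examples

**Example 1.** The mechanism of Proposition 2 is visible with moderate numbers. Take $w=[-0.91,\,0.9]\,w+0.1\,\mathbf f$, start in sector $-1$, and let $\mathbf f$ change between steps.

| step | $\mathbf f$ | Newton point | its sector |
|---|---|---|---|
| 1 | $[-1,\ 1.05]$ | $[-1,\ 1.015]$ | $+1$ |
| 2 | $[-1.1,\ 1.05]$ | $[-1.0655,\ 1.05]$ | $-1$ |
| 3 | $[-1.1,\ 1.15]$ | $[-1.1,\ 1.116]$ | $+1$ |
| 4 | $[-1.1,\ 1.15]$ | $[-1.1565,\ 1.15]$ | $0$ |
| 5 | $[-1.1,\ 1.15]$ | $\approx[-1.2487,\ 1.2513]$ | $0$ |

The iterate enters the middle sector only when the midpoint of $\mathbf f$ stops alternating. The next step then gives the solution.

**Example 2.** For systems (1), the H-matrix property does not even ensure termination. The system

$$\begin{pmatrix}4&[-3,3]\\ [0,1]&1\end{pmatrix}x=\begin{pmatrix}[-24,48]\\ [-11,13]\end{pmatrix}$$

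has the unique formal solution $([2.25,\,3.75],\ [-11,\,9.25])$. The standard starting vector is $([-6,12],[-8,7])$. From it, the undamped method enters the cycle

$$\begin{pmatrix}[9,-3]\\ [-20,16]\end{pmatrix}\to\begin{pmatrix}[2.25,\,3.75]\\ [-11,13]\end{pmatrix}\to\begin{pmatrix}[-3,9]\\ [-11,4]\end{pmatrix}\to\begin{pmatrix}[9,-3]\\ [-20,16]\end{pmatrix}.$$

The convergence conditions of both splitting methods of [6] hold here, with spectral radii $\sqrt3/2$ and $3/4$. So these methods solve some systems that the undamped Newton method does not. By Theorem 4, random damping solves this one as well.

Whether damping also gives a polynomial bound on the number of steps for classical systems remains open.
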